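\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\fgsu}{$\text{(FG)}^2$U\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Lpr}{L_h^{\mathrm{pr}}}

\title{A Short Convergence Proof for Memory-Efficient\\ Gradient Unrolling in Bi-level Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient unrolling solves a bi-level optimization problem by differentiating through the inner solver. Shen et al.\ introduced a memory-efficient variant, \fgsu, with an $\mathcal{O}(1/K)$ convergence guarantee over $K$ meta steps. Most of their proof is spent on the smoothness of the meta objective, which takes two inductions and a separate estimate for the outer function. In this paper, we replace these three arguments by one observation: the number $\max\{\mathrm{Lip}(F)^2,\ \mathrm{Lip}(F)+\mathrm{Lip}(DF)\}$ is submultiplicative under composition. Bounding the smoothness constant then takes the same one-line recursion as bounding a Lipschitz constant, and the whole proof fits on a page. Separately, we show that the explicit constant in the original proof is valid for nonexpansive inner updates but can fail for expansive ones. Our argument covers both cases.
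\end{abstract}

\section{Introduction}

In bi-level optimization, a meta parameter $\phi\in\Phi\subseteq\R^N$ is chosen to minimize $f(\theta,\phi)$, while the inner parameter $\theta\in\Theta\subseteq\R^M$ is trained on a second objective $g(\theta,\phi)$. When training stops after $T\ge1$ steps, the problem becomes
\begin{equation}\label{eq:problem}
\min_{\phi\in\Phi}\ h(\phi):=f(\theta_T(\phi),\phi),\qquad
\theta_0=\Omega_0(\phi),\quad \theta_t=\Omega_t(\theta_{t-1},\phi),\quad t=1,\dots,T,
\end{equation}
where the $\Theta$-valued maps $\Omega_0,\dots,\Omega_T$ describe the inner solver.

Shen et al.~\cite{shen} proposed Forward Gradient Unrolling with Forward Gradient, or \fgsu, for this problem. Their main result \cite[Theorem~3.4]{shen} bounds the average squared meta gradient along the iterates. Its proof consists of a variance computation, an induction for the Lipschitz constant of $\theta_t$, a second induction for that of its Jacobian, an estimate that passes from $\theta_T$ to $h$, and a descent argument.

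We know of no other published proof of this theorem, but a shorter one can be assembled from general results. One writes $h$ as a composition on an enlarged state space and applies the smoothness formula of Balasubramanian, Ghadimi and Nguyen \cite[Lemma~2.1]{bgn}. One then inserts the second moment of the forward gradient \cite[Lemma~1]{coyle} into the analysis of stochastic gradient descent under strong growth \cite[Theorem~3]{vaswani}. However, this route still carries two constants through the inner loop, and its induction hypothesis is a sum of double products.

In this paper, we carry a single number $\kappa$, which bounds both constants and obeys $\kappa_t\le1+\omega\kappa_{t-1}$ for a fixed $\omega$. This is the new step. The stochastic part is the standard descent argument, which we write out in two displays. No lemma of the works above is assumed. Table~\ref{tab:overview} compares the three routes.

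\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
 & Shen et al.~\cite{shen} & Assembled from \cite{bgn,coyle,vaswani} & This paper\\
\midrule
Constants carried & two & two & one\\
Induction step & blockwise Jacobian estimates & sum of double products & $\kappa_t\le1+\omega\kappa_{t-1}$\\
Outer function $f$ & separate lemma & one more layer & one more factor\\
Gradient estimator & centered variance & fourth moments of entries & one matrix identity\\
\bottomrule
\end{tabular}
\caption{Three routes to the convergence theorem for \fgsu.}
\label{tab:overview}
\end{table}

Section~\ref{sec:background} recalls the algorithm and the earlier estimates. Section~\ref{sec:method} defines $\kappa$, with the theorem in Section~\ref{sec:convergence} and the choice of its constant in Section~\ref{sec:practical}. The complete proof of the theorem occupies Appendices~\ref{app:lemma} and~\ref{app:theorem}.

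\section{Background}\label{sec:background}

\textbf{Gradient Unrolling.}\ Given a direction $v\in\R^N$, \fgsu runs the recursion
\[
y_0=D\Omega_0(\phi)\,v,\qquad y_t=D\Omega_t(\theta_{t-1},\phi)\,(y_{t-1},v)
\]
alongside the inner solver, where $D$ denotes the Jacobian. By the chain rule, its output $Df(\theta_T,\phi)(y_T,v)$ equals $v^\top\nabla h(\phi)$. We write gradients as columns.

\medskip\noindent
\textbf{Forward Gradient.}\ Multiplying this output by $v$ gives a forward gradient~\cite{baydin}. At meta step $k$, the algorithm draws fresh independent directions $v_1,\dots,v_b\sim\mathrm{Unif}(\{-1,1\}^N)$, where $1\le b\le N-1$, and sets
\begin{equation}\label{eq:update}
\phi_{k+1}=\phi_k-\beta S_k\nabla h(\phi_k),\qquad S_k:=\frac1b\sum_{i=1}^b v_iv_i^\top .
\end{equation}
Put $\rho:=b/(N-1)\in(0,1]$. The update has no projection, so, as is implicit in~\cite{shen}, $\Phi$ is a convex set containing the iterates, for example $\R^N$. The set $\Theta$ need not be convex.

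\medskip\noindent
\textbf{Smoothness of Compositions.}\ We use Euclidean norms and the induced operator norms. For a differentiable map $F$, let $c_F$ and $\ell_F$ be the least Lipschitz constants of $F$ and $DF$. As in~\cite{shen}, a Lipschitz constant of $F$ also serves as a bound on $\|DF\|$. This is automatic on open domains, and on other domains we include it in the definition of $c_F$. The chain rule gives the well-known inequalities
\begin{equation}\label{eq:chain}
c_{G\circ F}\le c_Gc_F,\qquad \ell_{G\circ F}\le c_G\ell_F+\ell_Gc_F^2 ,
\end{equation}
which we reprove in Appendix~\ref{app:lemma}. Estimates of this kind are iterated in multi-level optimization~\cite{bgn} and in the analysis of deep networks~\cite{roulet,entesari}. The recent study of finite unrolling by Zhang and Razaviyayn \cite[Lemma~2.3]{zhang} also bounds the inner solution and its Jacobian separately, under different hypotheses.

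\medskip\noindent
\textbf{Weakness: Coupled Recursions.}\ The second inequality in~\eqref{eq:chain} involves $c_F$, so it cannot be iterated alone. The usual remedy is to solve the first recursion, substitute the result into the second, and solve again.

\section{A Submultiplicative Measure of Smoothness}\label{sec:method}

We avoid the substitution by adding the two inequalities in~\eqref{eq:chain}. The resulting bound depends on $F$ only through $c_F+\ell_F$ and $c_F^2$, which suggests the definition
\[
\kappa(F):=\max\{c_F^2,\ c_F+\ell_F\}.
\]
This is the largest row sum of the matrix $\left(\begin{smallmatrix}c_F&\ell_F\\0&c_F^2\end{smallmatrix}\right)$. Encoding the higher-order chain rule by triangular matrices is a classical idea~\cite{jabotinsky}, although our proof does not need the matrices.

\subsection{Convergence}\label{sec:convergence}

The analysis rests on one lemma. Write $(F,\id)$ for the map $x\mapsto(F(x),x)$.

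\begin{lemma}\label{lem:kappa}
Let $F$ and $G$ be Lipschitz maps with Lipschitz Jacobians, where $F$ takes values in the domain of $G$. Then
\[
\kappa(G\circ F)\le\kappa(G)\,\kappa(F),\qquad \kappa\big((F,\id)\big)\le1+\kappa(F).
\]
\end{lemma}

We work under Assumptions~3.2 and~3.3 of~\cite{shen}, leaving out the conditions on $g$, which are not needed. All four constants below are positive.

\begin{assumption}\label{ass:f}
The function $f$ is $C$-Lipschitz and $L$-smooth, that is, $c_f\le C$ and $\ell_f\le L$.
\end{assumption}

\begin{assumption}\label{ass:omega}
For $t=0,\dots,T$, we have $c_{\Omega_t}\le C_\Omega$ and $\ell_{\Omega_t}\le L_\Omega$.
\end{assumption}

\begin{theorem}[Convergence; Theorem 3.4 of \cite{shen}]\label{thm:main}
There is a constant $L_h$, depending only on $C,L,C_\Omega,L_\Omega$ and $T$, with the following property. Under Assumptions~\ref{ass:f} and~\ref{ass:omega}, the iterates~\eqref{eq:update} with $\beta=\frac{\rho}{(\rho+1)L_h}$ satisfy, for every $K\ge1$,
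\begin{equation}\label{eq:main}
\frac1K\sum_{k=0}^{K-1}\E\|\nabla h(\phi_k)\|^2\le\frac{4L_h\big(\E[h(\phi_0)]-\inf h\big)}{\rho K}.
\end{equation}
One may take
\begin{equation}\label{eq:Lh}
L_h=\max\{C^2,\,C+L\}\sum_{t=0}^{T+1}\omega^t,\qquad \omega:=\max\{C_\Omega^2,\ C_\Omega+L_\Omega\}.
\end{equation}
\end{theorem}

\begin{remark}\label{rem:any}
The left side of~\eqref{eq:main} is therefore at most $\epsilon$ after $\mathcal O(\epsilon^{-1}\rho^{-1})$ steps. The proof gives~\eqref{eq:main} for every positive $L_h\ge\ell_h$.
\end{remark}

\subsection{Practical Considerations}\label{sec:practical}

Since $L_h$ sets the learning rate, its value is of some interest. Nothing in this subsection is used to prove Theorem~\ref{thm:main}.

\medskip\noindent
\textbf{Choice of $L_h$.}\ The statement in~\cite{shen} asserts that a constant exists and leaves its value to the proof. Write $a:=C_\Omega$ and $s_t:=1+a+\dots+a^t$. With its geometric sums left unevaluated, the value printed in \cite[Appendix~C.2]{shen} is
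\begin{equation}\label{eq:printed}
\Lpr=L\,s_{T+1}^2+CL_\Omega\Big(a^T+\sum_{t=1}^Ta^{T-t}s_{t+1}\Big).
\end{equation}
Its derivation bounds the change in the partial Jacobians of $\Omega_t$ by $L_\Omega\|\phi-\phi'\|$, which omits the change in the argument $\theta_{t-1}(\phi)$. The next result recovers this value for $C_\Omega\le1$ and shows that no proof can recover it in general.

\begin{proposition}\label{prop:constant}
\leavevmode
\begin{enumerate}
\item[(a)] If $C_\Omega\le1$, then Theorem~\ref{thm:main} also holds with $L_h=\Lpr$.
\item[(b)] Every $L_h>0$ with the property in Theorem~\ref{thm:main} satisfies $L_h\ge\frac14CL_\Omega C_\Omega^{2T}$. For each $C_\Omega>1$, the value $\Lpr$ violates this bound for suitable $T$ and $C$.
\end{enumerate}
\end{proposition}

\noindent
\textbf{Dependence on the Unrolled Depth.}\ For any $\lambda>0$, the proof of Lemma~\ref{lem:kappa} applies to $\max\{c_F^2,\ c_F+\lambda\ell_F\}$, since~\eqref{eq:chain} is preserved when every $\ell$ is multiplied by $\lambda$. So~\eqref{eq:Lh} can be replaced by
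\[
L_h=\lambda^{-1}\max\{C^2,\,C+\lambda L\}\sum_{t=0}^{T+1}\max\{a^2,\ a+\lambda L_\Omega\}^t .
\]
Fix $C,L,C_\Omega,L_\Omega$. For $a<1$, the choice $\lambda=(1-a)/(2L_\Omega)$ keeps $L_h$ bounded in $T$. For $a=1$, the choice $\lambda=1/T$ gives $\mathcal O(T^2)$. For $a>1$, the choice $\lambda=(a^2-a)/L_\Omega$ gives $\mathcal O(a^{2T})$, which is the optimal order by Proposition~\ref{prop:constant}(b).

\section{Conclusion}

We proved the convergence theorem for \fgsu, with its original learning-rate rule and bound, from one submultiplicativity lemma and the standard descent argument. The proof also supplies a valid constant for expansive inner updates.

\medskip\noindent
\textbf{Limitations and future works.}\ Merging two constants into one costs numerical precision, and iterating~\eqref{eq:chain} directly gives a smaller $L_h$. Like the original, the theorem concerns the unrolled problem~\eqref{eq:problem} with exact directional derivatives. The lower bound in Proposition~\ref{prop:constant}(b) uses the freedom to choose the maps $\Omega_t$, so particular inner solvers may allow larger learning rates.

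\appendix

\section{Proofs of Theoretical Results}

\subsection{Proof of Lemma~\ref{lem:kappa}}\label{app:lemma}

\begin{proof}
Let $H=G\circ F$. Then $c_H\le c_Gc_F$, and so $c_H^2\le\kappa(G)\kappa(F)$. By the chain rule,
\[
DH(x)-DH(y)=DG(F(x))\big[DF(x)-DF(y)\big]+\big[DG(F(x))-DG(F(y))\big]DF(y).
\]
Hence $\ell_H\le c_G\ell_F+\ell_Gc_F^2$, and
\[
c_H+\ell_H\le c_G(c_F+\ell_F)+\ell_G\,c_F^2\le(c_G+\ell_G)\,\kappa(F)\le\kappa(G)\kappa(F).
\]
For the second claim, passing from $F$ to $(F,\id)$ leaves $\ell_F$ unchanged and raises each of $c_F^2$ and $c_F$ by at most $1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:theorem}

\begin{proof}
\emph{Smoothness.} Let $\psi_t(\phi):=(\theta_t(\phi),\phi)$ and $\psi_{-1}:=\id$, so that $\psi_t=(\Omega_t\circ\psi_{t-1},\id)$ for $0\le t\le T$ and $h=f\circ\psi_T$. Lemma~\ref{lem:kappa} gives $\kappa(\psi_t)\le1+\omega\,\kappa(\psi_{t-1})$, starting from $\kappa(\id)=1$. Therefore
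\[
\ell_h\le\kappa(h)\le\kappa(f)\,\kappa(\psi_T)\le\kappa(f)\,(1+\omega+\dots+\omega^{T+1})\le L_h .
\]
Integrating $\nabla h$ along a segment yields $h(\phi+d)\le h(\phi)+\nabla h(\phi)^\top d+\frac{L_h}{2}\|d\|^2$.

\smallskip\noindent
\emph{Descent.} The matrices $v_iv_i^\top$ are independent, have mean $I$, and satisfy $(v_iv_i^\top)^2=Nv_iv_i^\top$. Thus $\E S_k=I$, and counting the $b$ squares and $b(b-1)$ cross terms gives
\[
\E S_k^2=\frac{bN+b(b-1)}{b^2}\,I=\Big(1+\frac1\rho\Big)I=\frac{I}{\beta L_h}.
\]
Put $u=\nabla h(\phi_k)$ and $d=-\beta S_ku$. Since $S_k$ is symmetric and independent of $\phi_k$,
\[
\E[h(\phi_{k+1})\mid\phi_k]\le h(\phi_k)-\beta\|u\|^2+\frac{L_h\beta^2}{2}\cdot\frac{\|u\|^2}{\beta L_h}=h(\phi_k)-\frac\beta2\|u\|^2 .
\]
We may assume that $\Delta:=\E[h(\phi_0)]-\inf h$ is finite. Taking expectations and summing over $k<K$ gives $\sum_{k<K}\E\|\nabla h(\phi_k)\|^2\le2\Delta/\beta$. Finally, $2/\beta=2(\rho+1)L_h/\rho\le4L_h/\rho$, which proves~\eqref{eq:main}.
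\end{proof}

\subsection{Extended Discussions}\label{app:constant}

It remains to justify the claims about the printed constant. Recall that $a=C_\Omega$ and $s_t=1+a+\dots+a^t$.

\begin{proof}[Proof of Proposition~\ref{prop:constant}]
(a) Since $a^2\le a$, we have $c_{\psi_t}^2\le1+a\,c_{\psi_{t-1}}^2$, and so $c_{\psi_t}^2\le s_{t+1}$ for $t\ge-1$. By~\eqref{eq:chain}, $\ell_{\psi_t}\le a\,\ell_{\psi_{t-1}}+L_\Omega s_t$ for $t\ge0$, with $\ell_{\psi_{-1}}=0$. One more use of~\eqref{eq:chain} gives
\[
\ell_h\le L\,s_{T+1}+CL_\Omega\sum_{t=0}^Ta^{T-t}s_t\le\Lpr,
\]
where the last step uses $1=s_0\le s_t\le s_{t+1}$. Now apply Remark~\ref{rem:any}.

\smallskip\noindent
(b) Take $\Theta=\R$, $\Phi=\R^N$ and $b=N-1$, so that $\beta=1/(2L_h)$. Let $\phi^{(1)}$ be the first coordinate of $\phi$. Set $g=0$, $f(\theta,\phi)=C\theta$, and
\[
\Omega_0(\phi)=a\phi^{(1)},\qquad
\Omega_t(\theta,\phi)=a\theta\quad(1\le t<T),\qquad
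\Omega_T(\theta,\phi)=-\frac{a^2}{L_\Omega}\cos\frac{L_\Omega\theta}{a}.
\]
Both assumptions hold, as do the conditions on $g$ in~\cite{shen}. In the variable $x=L_\Omega a^{T-1}\phi^{(1)}$,
\[
h=-\frac{Ca^2}{L_\Omega}\cos x,\qquad \nabla h=Ca^{T+1}(\sin x)\,e_1 .
\]
Every diagonal entry of $S_k$ equals $1$. So the first coordinate of~\eqref{eq:update} is deterministic:
\[
x_{k+1}=x_k-\gamma\sin x_k,\qquad \gamma:=\frac{CL_\Omega a^{2T}}{2L_h}.
\]
Suppose that $L_h<\frac14CL_\Omega a^{2T}$, that is, $\gamma>2$. Since $(\sin x)/x$ takes every value in $(0,1)$ on $(0,\pi)$, we can start at a point $x_0\in(0,\pi)$ with $\gamma\sin x_0=2x_0$. Then $x_k=(-1)^kx_0$ for all $k$. The left side of~\eqref{eq:main} is a positive constant, while the right side tends to $0$ as $K\to\infty$. This contradiction proves the lower bound.

For fixed $a>1$, the bracket in~\eqref{eq:printed} is $\mathcal O(Ta^T)$, which is smaller than $\frac14a^{2T}$ for large $T$. For such a $T$ and large $C$, we get $\Lpr<\frac14CL_\Omega a^{2T}$. For example, $C_\Omega=2$, $T=7$, $L=L_\Omega=1$ and $C=1000$ give
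\[
\Lpr=511^2+1000\cdot3585=3{,}846{,}121<4{,}096{,}000=\tfrac14CL_\Omega C_\Omega^{2T}.\qedhere
\]
\end{proof}

\end{document}
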